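# The Price of Unknown Dynamics in Measurement-Feedback Control with Data-Dependent Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret-optimal controllers bound their regret against a clairvoyant controller by the energy or pathlength of the disturbances. They require an exact model, and an arbitrarily small model error can turn a pathlength bound into linear regret. We determine the cost of not knowing the model. We assume that the system lies in a known compact, smooth family which is identifiable from its input–output response, and that the disturbances obey a known bound and are fixed in advance. The system may be unstable, and neither the state nor the cost is observed.

We show that any stabilizing linear controller which depends smoothly on the model can be imitated by a randomized controller at expected excess cost $O(\sqrt{P\log(e+T/P)})$. Here $T$ is the horizon and $P$ is one plus the joint pathlength of the driving and measurement disturbances. In general this rate cannot be improved at any scale $1\le P\le T$. Under standard rank conditions, the optimal known-model regret constants are therefore attainable to within any $\varepsilon>0$, with this remainder. In polynomially parameterized families they are attained exactly at almost every parameter. For a broad class of families, when the pathlength of the driving disturbance and the energy of the measurement disturbance stay bounded, the minimax regret is $\Theta(\sqrt{\log T})$ for randomized controllers and $\Theta(\sqrt T)$ for deterministic ones.

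## I. Introduction

A *data-dependent* regret bound compares a causal controller with the optimal noncausal controller and bounds the gap by a measure of the complexity of the disturbances. Goel and Hassibi [1] obtained such bounds under measurement feedback. Their pathlength-optimal controller guarantees
$$\text{Regret}\le\gamma_*^2E,\qquad E=\sum_t|w_t-w_{t-1}|^2+\sum_t|v_t|^2,$$
where $w$ is the driving disturbance, $v$ is the measurement disturbance, and $\gamma_*$ is the best constant for linear controllers. The horizon does not appear, so a benign environment costs little however long it lasts.

This guarantee is fragile. Take $x_{t+1}=\theta u_t+w_t$ and $y_t=x_t+v_t$, with cost $x_t^2+u_t^2$ and $\theta\in[1,2]$. Under a constant disturbance the optimal steady state satisfies $u=-\theta x$. A stabilizing linear time-invariant (LTI) controller whose DC gain is not exactly $-\theta$ therefore has linear regret, although $E$ is bounded. Learning $\theta$ is delicate, because an error in $\theta$ looks like a change in the unobserved disturbance. Existing guarantees for unknown systems carry an additive term of order at least $\sqrt T$, which erases the advantage of a pathlength bound on benign instances.

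We show that the cost of learning is itself data-dependent. Let
$$\varphi_T(P)=\sqrt{P\log(e+T/P)}.$$
For compact, smooth, identifiable families and bounded disturbances fixed in advance, we prove the following.

- Every smooth stabilizing model-based design can be matched, on every disturbance sequence, to within $O(\varphi_T(P))$ in expected cost. The controller is not told the model, $T$ or $P$ (Theorem 3). For some families and designs no better rate is possible.
- Under two rank conditions, expected regret $(\gamma_*^2+\varepsilon)E+O(\varphi_T(P))$ is attainable. For polynomial parameterizations, $\varepsilon=0$ is attainable at almost every parameter (Theorem 4). The same holds for the energy-optimal bound of [1].
- In families where the model can be confused with a constant disturbance, randomization gives an exponential improvement. In the scalar example above, the minimax regret over instances with $E\le2$ is $\Theta(\sqrt{\log T})$ with randomization and $\Theta(\sqrt T)$ without it (Theorems 1, 2 and 4).

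Two ideas drive the upper bound. First, the controller probes with an amplitude tuned to the variation it has observed. Second, its model estimate is unbiased up to second order. A robust controller is not a stationary point of the cost on a given disturbance, so a model error $\delta$ can change the cost by order $\delta T$. Near-unbiasedness cancels this term in expectation.

## II. Related Work

Pathlength-optimal control was introduced in [2] and extended to measurement feedback in [1]. A benchmark with noncausal access to the measurements is treated in [3]. These papers assume an exact model. Liu and Seiler [4] allow model uncertainty, using a fixed controller and a bound involving the disturbance energy.

For unknown systems with adversarial disturbances, the closest results are those of Simchowitz, Singh and Hazan [5] and Simchowitz [6]. The latter obtains $\widetilde O(\sqrt T)$ regret against the best linear controller in hindsight, for stable or pre-stabilized systems and costs on the measured output. Goel et al. [7] deduce the optimal competitive ratio for unknown, fully observed systems, with an additive term which is $\widetilde O(\sqrt T)$ at best. Theorem 3 compares with a prescribed design and not with the best one in hindsight. In return it allows costs on the hidden state, and its remainder is always $O(\sqrt T)$ and can be as small as $\sqrt{\log T}$. Rates under stationary Gaussian noise are studied in [8], [9], and Liu [10] classifies them over compact families. Model-free optimization of a steady state is studied in [11].

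Several of our tools are borrowed. Identification by growing pulses is due to Chen and Hazan [12]. Random sign probes were used against adversarial disturbances in [13], and [10] combines pulses, sign probes and doubling epochs. Differencing to reduce variance appears in [11], and our amplitude rule is a form of self-confident tuning [14]. The randomized lower bound applies the van Trees inequality [15] along uninformative actions, as in [9], [16]. Its logarithmic factor comes from letting the noise decay in time.

## III. Preliminaries

Consider
$$x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $w_t\in\mathbb R^p$ and $y_t\in\mathbb R^r$. Signals vanish for $t<0$, and $\|f\|_T^2=\sum_{0\le t<T}|f_t|^2$. A controller chooses $u_t$ as a measurable function of $y_0,\dots,y_t$ and a random seed. We set
$$\mathrm{Cost}_T=\|Lx\|_T^2+\|u\|_T^2,\qquad \mathrm{Regret}_T=\mathrm{Cost}_T-\min_u\mathrm{Cost}_T,$$
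where the minimum is over all input sequences, for the same $w$. As in [1], $F,G$ are the transfer functions from $u,w$ to $Lx$, and $H,J$ are those from $u,w$ to $Cx$. A disturbance is *admissible* if $|w_t|,|v_t|\le1$ and it does not depend on the seed. Any other known bound reduces to this one by scaling.

**Complexity measures.** Fix a real polynomial $D(z)=1+D_1z^{-1}+\dots+D_qz^{-q}$ whose zeros lie on the unit circle, and put
$$E=\|Dw\|_T^2+\|v\|_T^2,\qquad P=1+\|Dw\|_T^2+\|Dv\|_T^2 .$$
The choice $D=1-z^{-1}$ gives pathlength and $D=1$ gives energy. Other choices measure deviation from periodic or sinusoidal signals. Note that $P=O(1+E)$ and $P=O(T)$. The function $\varphi_T(P)$ increases in both arguments, and $\varphi_T(aP)\le\sqrt a\,\varphi_T(P)$ for $a\ge1$.

**Unknown dynamics.** The matrices $(A,B_u,B_w,C,L)$ are known smooth functions of a parameter $\theta$ in an open subset $\Omega$ of a Euclidean space. The controller knows only that $\theta$ lies in a compact set $\Theta\subset\Omega$. The first assumption is in force throughout.

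**Assumption 1.** On $\Omega$, the pair $(A,B_u)$ is stabilizable and the pairs $(A,C)$, $(A,L)$ are detectable. The map $h(\theta)=(CB_u,CAB_u,\dots,CA^{2n-1}B_u)$ is injective on $\Theta$, and its derivative is injective at each point of $\Theta$.

The second assumption is needed only for Theorem 4.

**Assumption 2.** On $\Omega$, the matrix $[A-zI\;\;B_w]$ has full row rank for $|z|=1$, and $\begin{bmatrix}A-zI&B_w\\ C&0\end{bmatrix}$ has full column rank at each zero $z$ of $D$.

Both assumptions hold in the following two examples, where $h$ has a smooth left inverse.

1. The controllable pair $(A,B_u)$ is entirely unknown, and $B_w=C=L=I$.
2. The system is single-input single-output and minimal, with all transfer function coefficients unknown. Here $B_w=B_u$, $L=C$, and $H$ does not vanish at the zeros of $D$.

**Designs.** An LTI controller is a matrix $K$ acting by $(\kappa_{t+1},u_t)=K(\kappa_t,y_t)$, with $\kappa_0=0$. We write $K(z)$ for its transfer function. A *design* is a $C^2$ map $\theta\mapsto K_\theta$, defined on an open subset of $\Omega$, such that $K_\theta$ internally stabilizes system $\theta$.

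The *level* $\gamma(\theta,K)$ of a stabilizing $K$ is the least $\gamma$ such that its regret on the doubly infinite time axis is at most $\gamma^2(\|Dw\|^2+\|v\|^2)$ for all finitely supported $(w,v)$. The benchmark here is the best square-summable trajectory. The optimal known-model constant is $\gamma_*(\theta)=\inf_K\gamma(\theta,K)$.

**The regret signal.** Let $X$ be the stabilizing solution of
$$X=L^*L+A^*XA-\Gamma^*\Lambda\Gamma,\qquad\Lambda=I+B_u^*XB_u,\qquad\Gamma=\Lambda^{-1}B_u^*XA,$$
and let $A_c=A-B_u\Gamma$. For finitely supported $w$, define
$$g_t=\sum_{j\ge0}(A_c^*)^jXB_ww_{t+j},\qquad e_t=\Lambda^{1/2}\big(u_t+\Gamma x_t+\Lambda^{-1}B_u^*g_t\big).\tag{1}$$
Lemma 1 in the Appendix shows that the infinite-horizon regret equals $\|e\|^2$, and gives finite-horizon versions.

The symbols $\lesssim$ and $O(\cdot)$ hide constants which depend on the family, on $D$ and on the designs. Unless we say otherwise, they do not depend on $\theta$, $T$ or the disturbance. We do not track their dependence on dimension, which can be exponential or worse.

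## IV. Non-existence results

In this section $D=1-z^{-1}$. We show that horizon-free pathlength bounds are impossible without the model. The obstacle is that a change of model can be offset by a change of constant disturbance, so that a controller which plays the optimal input learns nothing.

For stable $A$ and a constant disturbance $\bar w$, let $\bar u$ minimize the steady-state cost $|u|^2+|F(1)u+G(1)\bar w|^2$. Call the family *confounded* if there is a smooth curve $s\mapsto(\theta(s),\bar w(s))$, with $\theta(s)\in\Theta$, $A$ stable and $|\bar w(s)|\le1$, along which
$$H(1)'\,\bar u+(J(1)\bar w)'=0,\qquad\bar u'\ne0.\tag{2}$$
Primes denote derivatives in $s$.

This condition is mild. Suppose that along some curve in $\Theta$ we have $L=C$, $A$ stable, $J(1)$ invertible and $H(1)'\neq0$. The first part of (2) is then a linear differential equation for $\bar w$. Along a solution, the steady-state output $\bar y=(I+H(1)H(1)^*)^{-1}J(1)\bar w$ satisfies $\bar y'=H(1)\bar u'$. Differentiating the optimality condition $\bar u+H(1)^*\bar y=0$ gives
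$$(I+H(1)^*H(1))\bar u'=-(H(1)')^*\bar y,$$
which is nonzero for a suitable small initial value of $\bar w$. In particular, both examples of Section III are confounded as soon as $\Theta$ contains a ball of stable systems. So is the scalar example of the Introduction.

After shrinking and reparameterizing the curve, we may assume that $|s|\le s_0$ and that $o^*(\bar u(s)-\bar u(0))=s$ for a unit vector $o$. For an input sequence $u$, the noise-free output is
$$m_t(s)=\sum_{i=1}^t(H_iu_{t-i}+J_i\bar w),$$
where $H_i,J_i$ are the impulse response coefficients. These and their derivatives are $O(\lambda^i)$ for some $\lambda<1$. Holding $u$ fixed and using (2),
$$\partial_sm_t=\sum_{i=1}^tH_i'\,(u_{t-i}-\bar u(s))+O(\lambda^t).$$
Young's convolution inequality and Lemma 1(c) now give
$$\|\partial_sm(s)\|_T^2\lesssim1+\|u-\bar u(s)\|_T^2\lesssim1+\mathrm{Regret}_T,\tag{3}$$
where the regret is that of $u$ on the instance $(\theta(s),\bar w(s))$.

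**Theorem 1.** *Suppose the family is confounded. There are $c,c'>0$ such that for all $1\le V\le T$ and every randomized controller, even one which knows $T$ and $V$, there exist $\theta\in\Theta$ and an admissible disturbance with $w$ constant, $\|v\|_T^2\le V$ and*
$$\mathbb E\,\mathrm{Regret}_T\ge c\,\varphi_T(V)-c'.$$

These instances have $E\le V+1$. Taking $V$ to be a small multiple of $\log T$ shows that no controller guarantees regret $\gamma^2E+o(\log T)$, whatever the constant $\gamma$.

*Proof.* Put $l=\log(e+T/V)$, $\alpha=V/(3l)$ and $\nu_t^2=\alpha/(\alpha+t+1)$. Let $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and zero elsewhere. This is a $C^1$ density with finite Fisher information. Draw $s/s_0$ and all coordinates of all the vectors $\sqrt r\,v_t/\nu_t$ independently from $f$, and use the system $\theta(s)$ with $w\equiv\bar w(s)$. Surely $|v_t|\le\nu_t\le1$, and
$$\|v\|_T^2\le\alpha\log(1+T/\alpha)\le\alpha(\log(3l)+l)\le V.$$
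Let $\mathcal X=\mathbb E\|u-\bar u(s)\|_T^2$. By (3) we may assume it is finite.

Given the seed, the inputs are functions of the measurements. The joint density of $(s,y_0,\dots,y_t)$ is therefore the prior density times the product of the noise densities at $y_j-m_j(s)$. Its logarithmic derivative $\Sigma_t$ in $s$ is the prior score plus a sum of martingale differences, so
$$I_t:=\mathbb E\,\Sigma_t^2\lesssim1+\sum_{j\le t}\nu_j^{-2}\,\mathbb E|\partial_sm_j|^2.$$
For the estimator $\hat s=o^*(u_t-\bar u(0))$, integration by parts in $s$ gives $\mathbb E[(\hat s-s)\Sigma_t]=1$. Cauchy–Schwarz yields the van Trees bound
$$\mathbb E|u_t-\bar u(s)|^2\ge\mathbb E(\hat s-s)^2\ge 1/I_t.$$

Let $\mu_t=\alpha/(\alpha+t+1)^2$, so that $\sum_{t\ge j}\mu_t\le2\nu_j^2\le 2$. Exchanging sums and using (3), we get $\sum_{t<T}\mu_tI_t\lesssim1+\mathcal X$. Hence
$$\alpha\log^2\Big(1+\frac T{\alpha+1}\Big)\le\Big(\sum_{t<T}\sqrt{\mu_t}\Big)^2\le\sum_{t<T}\frac1{I_t}\sum_{t<T}\mu_tI_t\lesssim\mathcal X(1+\mathcal X).$$
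Since $\alpha+1\le2V$ and $V\le T$, the left side is at least a constant times $Vl=\varphi_T(V)^2$. By (3), the regret averaged over $(s,v)$ and the seed is at least $c\,\varphi_T(V)-c'$. Some realization of $(s,v)$ attains this bound. ∎

Deterministic controllers fare exponentially worse. Their experiments can be anticipated, and a small measurement disturbance can forge the outcome.

**Theorem 2.** *Suppose the family is confounded. There are $c,c'>0$ such that for every $T$ and every deterministic controller, there exist $\theta\in\Theta$ and an admissible disturbance with $w$ constant, $\|v\|_T^2\le1$ and $\mathrm{Regret}_T\ge c\sqrt T-c'$.*

*Proof.* Let $\delta=c_1T^{-1/4}$ with $c_1\le\min(1,s_0)$. Let $u$ be the input played on the instance $s=0$, $v=0$. If $\|u-\bar u(0)\|_T\ge\delta\sqrt T/2$, the claim follows from (3).

Otherwise $\|u-\bar u(s)\|_T^2\lesssim\delta^2T$ for $0\le s\le\delta$. With this $u$, define $v_t=m_t(0)-m_t(\delta)$ for $t<T$, and $v_t=0$ afterwards. By (3),
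$$\|v\|_T^2\le\delta\int_0^\delta\|\partial_sm\|_T^2\,ds\lesssim\delta^2(1+\delta^2T)\lesssim c_1^2.$$
Choose $c_1$ so that $\|v\|_T\le1$. On the instance $(\theta(\delta),\bar w(\delta),v)$ the controller sees the same measurements as before and plays the same $u$. Since $|\bar u(\delta)-\bar u(0)|\ge\delta$, we have $\|u-\bar u(\delta)\|_T\ge\delta\sqrt T/2$, and (3) applies again. ∎

## V. Excess cost bounded by the joint pathlength of $w$ and $v$

We now show how to run a model-based design without the model. The bound involves $v$ only through $Dv$. When $D=1-z^{-1}$, a constant sensor bias therefore changes it by at most a constant factor. The statement allows several designs, each valid on part of $\Theta$.

**Theorem 3.** *Let finitely many designs be given whose domains cover $\Theta$. There are a randomized controller $\pi$ and a constant $c$ with the following property. For every $\theta\in\Theta$ and every admissible disturbance, one of the designs $K$ whose domain contains $\theta$ satisfies, for all $T$,*
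$$\big|\mathbb E\,\mathrm{Cost}_T(\pi)-\mathrm{Cost}_T(K_\theta)\big|\le c\,\varphi_T(P),$$
$$\mathbb E\big(\|x-x^\circ\|_T^2+\|u-u^\circ\|_T^2\big)\le c\,\varphi_T(P).$$
*Here $(x,u)$ and $(x^\circ,u^\circ)$ are the trajectories of $\pi$ and $K_\theta$.*

*Proof.* Cover $\Theta$ by finitely many open balls, called patches. Choose them so that the closure of each lies in the domain of one design and $h$ has injective derivative on that closure.

**Step 1: residuals.** For a candidate parameter $\eta$, let $\chi_\eta(z)=\det(I-z^{-1}A_\eta)$ and define
$$\rho(\eta)=D\chi_\eta\,(y-H_\eta u).$$
The functions $\chi_\eta$, $\chi_\eta H_\eta$ and $\chi_\eta J_\eta$ are polynomials in $z^{-1}$ of degree at most $n$. Thus $\rho_t(\eta)$ is a linear combination of the last $n+1$ values of $Dy$ and $Du$, with coefficients smooth in $\eta$. At the true parameter, whatever the input,
$$\rho(\theta)=\chi_\theta J_\theta\,Dw+\chi_\theta\,Dv,\qquad\text{so}\qquad\|\rho(\theta)\|_T^2\lesssim P.\tag{4}$$

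Let $\ell=2n+1$. For $\theta,\eta$ in a patch with design $K$, let the matrix $\Psi(\theta,\eta)$ stack the coefficients of $z^0,\dots,z^{-2n}$ in
$$D\chi_\eta\,(H_\theta-H_\eta)\,(I-K_\eta(z)H_\theta)^{-1}.$$
This is the response of $\rho(\eta)$ to a pulse added to the input while $K_\eta$ controls system $\theta$. Clearly $\Psi(\eta,\eta)=0$.

Let $\dot\Psi(\eta)$ be the derivative of $\Psi$ in $\theta$ at $\theta=\eta$. The two outer factors above are power series whose constant term is the identity. Hence $\dot\Psi(\eta)$ has the same kernel as the derivative of $h$, and is injective. By compactness and Taylor's theorem, its pseudoinverse $\dot\Psi(\eta)^\dagger$ is uniformly bounded, and on every patch
$$\big|\dot\Psi(\eta)^\dagger\Psi(\theta,\eta)-(\theta-\eta)\big|\le c_0|\theta-\eta|^2.\tag{5}$$

**Step 2: stability.** Suppose we apply $K_{\eta_t}$ at time $t$ and add a probe $\omega_t$ to its output. With $\xi=(x,\kappa)$ and $d=(w,v)$, the closed loop has the form
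$$(\xi_{t+1},u_t)=\mathcal S(\eta_t)(\xi_t,d_t)+\mathcal G\omega_t.\tag{6}$$
The matrices depend on the true $\theta$, and $\mathcal S$ is $C^2$ in $\eta$.

Let $\mathcal A(\eta)$ be the block of $\mathcal S(\eta)$ mapping $\xi_t$ to $\xi_{t+1}$. The matrix $\mathcal A(\theta)$ is a strict contraction in its Lyapunov norm, uniformly over each patch. We can therefore fix $\varrho>0$ so small that:

- every closed ball of radius $2\varrho$ centered in $\Theta$ lies in a patch;
- $3\varrho c_0\le1/2$;
- every product of $j$ matrices $\mathcal A(\eta)$ with $|\eta-\theta|\le3\varrho$ has norm $O(\lambda^j)$, for a fixed $\lambda<1$.

**Step 3: the controller.** First run the deterministic procedure of Lemma 2. At a fixed time $t_0$ it returns $\hat\theta_0\in\Theta$ with $|\hat\theta_0-\theta|\le\varrho$. Let $\mathcal B$ be the closed ball of radius $2\varrho$ about $\hat\theta_0$, and let $K$ be the design of a patch containing it. Neither $\mathcal B$ nor $K$ depends on the seed.

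Set $\kappa_{t_0}=0$ and divide the remaining time into blocks $b=1,2,\dots$ of $\ell$ steps. Epoch $k\ge0$ consists of the blocks $2^k\le b<2^{k+1}$, and during it we run (6) with $\eta_t=\hat\theta_k$. Let $\boldsymbol\rho_b$ stack the values of $\rho_t(\hat\theta_k)$ over block $b$.

The probe equals $a_b\sigma_b$ at the first step of block $b$ and vanishes at its other steps. The $\sigma_b$ are independent and uniform on $\{\pm1\}^m$, and
$$a_b^2=\frac1b\sqrt{\frac{S_b}{\log(e+b/S_b)}},\qquad S_b=1+\sum_{i<b}\min\{1,|\boldsymbol\rho_i|^2\}.\tag{7}$$
At the end of epoch $k$ compute
$$\tilde\theta_{k+1}=\hat\theta_k+\dot\Psi(\hat\theta_k)^\dagger\Big(2^{-k}\sum_{b\text{ in epoch }k}\frac{\boldsymbol\rho_b\sigma_b^*}{a_b}\Big),\tag{8}$$
and let $\hat\theta_{k+1}$ be the Euclidean projection of $\tilde\theta_{k+1}$ onto $\mathcal B$.

Since $a_b\le1$ and $|\hat\theta_k-\theta|\le3\varrho$, Step 2 shows that all signals are surely bounded by a constant. Lemma 3 then gives, for every $\bar b\ge1$,
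$$\sum_{b\le\bar b}\Big(a_b^2+\frac{|\boldsymbol\rho_b|^2}{b\,a_b^2}\Big)\lesssim\varphi_{\bar b}(S_{\bar b+1}).\tag{9}$$

**Step 4: variance and bias.** Write
$$\delta_k=|\hat\theta_k-\theta|,\qquad U_k=\sum_{b\text{ in epoch }k}\frac{|\boldsymbol\rho_b|^2}{b\,a_b^2}.$$
By linearity, $\boldsymbol\rho_b=\Psi(\theta,\hat\theta_k)a_b\sigma_b+\boldsymbol\rho_b^0$, where $\boldsymbol\rho_b^0$ is the residual that would occur if this one probe were omitted. Because the disturbance is fixed in advance, $\boldsymbol\rho_b^0$, $a_b$ and $\hat\theta_k$ are functions of $\sigma_1,\dots,\sigma_{b-1}$. Given these signs, $\boldsymbol\rho_b\sigma_b^*/a_b$ therefore has mean $\Psi(\theta,\hat\theta_k)$.

By (5), $\tilde\theta_{k+1}-\theta$ is a sum of two terms. The first is determined at the start of the epoch and has norm at most $c_0\delta_k^2\le\delta_k/2$. The second is a sum of martingale differences whose second moment is
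$$O\Big(4^{-k}\sum_{b\text{ in epoch }k}\mathbb E\big[|\boldsymbol\rho_b|^2/a_b^2\big]\Big)=O(2^{-k}\,\mathbb EU_k).$$
Projection does not increase the distance to $\theta\in\mathcal B$, so
$$\mathbb E\delta_{k+1}^2\le\mathbb E|\tilde\theta_{k+1}-\theta|^2\le\tfrac14\mathbb E\delta_k^2+O(2^{-k}\,\mathbb EU_k).\tag{10}$$

The projection acts only when $|\tilde\theta_{k+1}-\theta|>\varrho$. Hence $|\hat\theta_{k+1}-\tilde\theta_{k+1}|\le|\tilde\theta_{k+1}-\theta|^2/\varrho$, and the bias obeys the same kind of bound as the mean squared error:
$$|\mathbb E\hat\theta_{k+1}-\theta|\lesssim\mathbb E\delta_k^2+2^{-k}\,\mathbb EU_k.\tag{11}$$
Multiplying (10) and (11) by $2^{k+1}$ and summing, we obtain for every $\bar k$
$$\sum_{k\le\bar k}2^k\big(\mathbb E\delta_k^2+|\mathbb E\hat\theta_k-\theta|\big)\lesssim1+\sum_{k<\bar k}\mathbb EU_k.\tag{12}$$

Finally, $S_b\le b$ and (9) imply $U_k\lesssim2^{k/2}$. By (10), the random variable $\Delta=\sum_{k\ge0}\delta_k^2$ satisfies $\mathbb E\Delta\lesssim1$.

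**Step 5: the observed variation.** We must check that probing does not inflate $S_b$ and thereby trigger more probing. We may assume $T\ge t_0+\ell$, since the theorem is trivial otherwise. Let $\bar b$ be the number of blocks contained in $[0,T)$, and let $S=S_{\bar b+1}$. In this step all sums are restricted to those blocks.

The loop (6) is time-invariant within an epoch. After the first $q$ steps of the epoch, $(D\xi,Du)$ therefore obeys (6) with inputs $Dd$ and $D\omega$, from a bounded initial state. Let $P_k$ be the energy of $Dd$ in epoch $k$. Since $a_b^2\le\sqrt S/b$, the energy of the probes in an epoch is $O(\sqrt S)$. Thus the energy of $(Dy,Du)$ in epoch $k$ is $O(1+P_k+\sqrt S)$.

The difference $\rho_t(\hat\theta_k)-\rho_t(\theta)$ combines $n+1$ values of $(Dy,Du)$ with coefficients $O(\delta_k)$, and the values preceding the epoch are bounded. Using (4),
$$S\lesssim P+\sum_k\delta_k^2(1+P_k+\sqrt S)\lesssim P+\Delta\sqrt S.$$
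It follows that $S\lesssim P+\Delta^2\le P(1+\Delta)^2$. Hence $\varphi_{\bar b}(S)\lesssim(1+\Delta)\varphi_T(P)$, and $\mathbb E\varphi_{\bar b}(S)\lesssim\varphi_T(P)$.

Apply (9), and apply (12) with $\bar k$ the epoch of block $\bar b+1$. The unfinished block contains at most one bounded probe, so
$$\sum_{t_0\le t<T}\Big(\mathbb E|\eta_t-\theta|^2+|\mathbb E\eta_t-\theta|+\mathbb E|\omega_t|^2\Big)\lesssim\varphi_T(P).\tag{13}$$

**Step 6: comparison with $K_\theta$.** The trajectory $(\xi^\circ,u^\circ)$ of $K_\theta$ is bounded and deterministic. Times before $t_0$ contribute $O(1)$ to both claims. For $t\ge t_0$, the differences $\tilde\xi=\xi-\xi^\circ$ and $\tilde u=u-u^\circ$ satisfy
$$(\tilde\xi_{t+1},\tilde u_t)=\mathcal S(\theta)(\tilde\xi_t,0)+f_t+\mathcal G\omega_t,\qquad f_t=\big(\mathcal S(\eta_t)-\mathcal S(\theta)\big)(\xi_t,d_t).\tag{14}$$
This is a stable LTI system with bounded initial state, and $|f_t|\lesssim|\eta_t-\theta|$. Its $\ell_2$ gain is bounded, so (13) gives
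$$\sum_{t_0\le t<T}\mathbb E\big(|\tilde\xi_t|^2+|\tilde u_t|^2\big)\lesssim\varphi_T(P).$$
This proves the second claim.

For the first claim, Taylor's theorem gives
$$f_t=\big(\partial\mathcal S(\theta)[\eta_t-\theta]\big)(\xi_t^\circ,d_t)+O\big(|\eta_t-\theta|^2+|\eta_t-\theta||\tilde\xi_t|\big).$$
The leading term is a deterministic linear function of $\eta_t-\theta$. Therefore
$$|\mathbb Ef_t|\lesssim|\mathbb E\eta_t-\theta|+\mathbb E|\eta_t-\theta|^2+\mathbb E|\tilde\xi_t|^2,$$
and these terms sum to $O(\varphi_T(P))$. Take expectations in (14), where $\mathbb E\omega_t=0$. The $\ell_1$ gain is also bounded, so
$$\sum_{t_0\le t<T}\big(|\mathbb E\tilde\xi_t|+|\mathbb E\tilde u_t|\big)\lesssim\varphi_T(P).$$
With $\zeta=(Lx,u)$, we have
$$\mathbb E\,\mathrm{Cost}_T(\pi)-\mathrm{Cost}_T(K_\theta)=2\sum_{t<T}\big\langle\zeta_t^\circ,\mathbb E(\zeta_t-\zeta_t^\circ)\big\rangle+\mathbb E\|\zeta-\zeta^\circ\|_T^2,$$
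and both terms are $O(\varphi_T(P))$. ∎

**The rate is optimal at every scale.** Take $D=1-z^{-1}$, $\theta\in[1,2]$ and
$$x^{(1)}_{t+1}=\theta u_t+\sqrt{1+\theta^2}\,x^{(2)}_t,\qquad x^{(2)}_{t+1}=w_t,\qquad y=x+v,$$
with stage cost $(x_t^{(1)})^2+u_t^2$. Condition (2) holds with $\bar w=1$ and $\bar u=-\theta/\sqrt{1+\theta^2}$. The second output does not depend on $\theta$ or $u$, so the proof of Theorem 1 applies with noise on the first sensor only.

On those instances $P\le2+4V$, and the design $u_t=-\theta(1+\theta^2)^{-1/2}y_t^{(2)}$ has regret at most $1$. Hence, for each $1\le V\le T$, every controller has expected excess cost at least $c\,\varphi_T(V)-O(1)$ over this design on some instance with $P=O(V)$.

## VI. Regret bounded by the pathlength of $w$ and the energy of $v$

We now apply Theorem 3 to regret-optimal controllers. The difficulty is that a finite level forces exact interpolation at the zeros of $D$, so a controller which is nearly optimal for one parameter may have infinite level at its neighbors. We therefore construct designs which preserve the interpolation as $\theta$ varies.

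**Theorem 4.** *Suppose Assumptions 1 and 2 hold.*

*(a) For every $\varepsilon>0$ there are a randomized controller and a constant $c$ such that, for all $\theta\in\Theta$, all admissible disturbances and all $T$,*
$$\mathbb E\,\mathrm{Regret}_T\le\big(\gamma_*(\theta)^2+\varepsilon\big)E+c\,\varphi_T(P).\tag{15}$$

*(b) Suppose also that $\Omega$ is semialgebraic and the system matrices are polynomials in $\theta$. There are a closed Lebesgue-null set $\Theta_0$ and a single randomized controller for which (15) holds with $\varepsilon=0$ at every $\theta\in\Theta\setminus\Theta_0$, with $c$ depending on $\theta$.*

*(c) For every $\varepsilon>0$ there is a deterministic controller which satisfies (a) with $\sqrt T$ in place of $\varphi_T(P)$.*

For confounded families and $D=1-z^{-1}$, Theorem 2 shows that the remainder in (c) is optimal. Theorem 1 shows that the remainder in (a) is optimal when $E$ is at most a small multiple of $\log T$. We do not claim that it is optimal for larger $E$, and (b) gives no guarantee on $\Theta_0$.

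*Proof.* **A parameterization of the controllers of finite level.** Let $Y$ be the Kalman predictor gain for identity covariances, so that $A_o=A-YC$ is stable. Both $X$ and $Y$ are smooth in $\theta$. By the Youla parameterization [17], the transfer functions of stabilizing controllers are exactly those of
$$\hat x_{t+1}=A\hat x_t+B_uu_t+Y(y_t-C\hat x_t),\qquad u=-\Gamma\hat x+\Lambda^{-1/2}Q\,(y-C\hat x),$$
where $Q$ is rational, causal and stable. Here $x-\hat x=(zI-A_o)^{-1}(B_ww-Yv)$ and $y-C\hat x=Nw+Mv$, with
$$N=C(zI-A_o)^{-1}B_w,\qquad M=I-C(zI-A_o)^{-1}Y.$$
Substituting in (1) gives $e=(QN+Z_w)w+(QM+Z_v)v$. The rational matrices $Z_w,Z_v$ do not depend on $Q$, are smooth in $\theta$, and have no poles on the unit circle. By Lemma 1(a), the level is the following supremum norm on that circle:
$$\gamma=\big\|\,[\,(QN+Z_w)/D\;\;\;QM+Z_v\,]\,\big\|_\infty.\tag{16}$$

Assumption 2 has two consequences. First, $[N\;M]$ has full row rank on the circle. Indeed, if $a^*[N\;M]=0$, then $b^*=a^*C(zI-A_o)^{-1}$ satisfies $b^*B_w=0$, $a^*=b^*Y$ and $b^*(zI-A)=0$. Thus $b=0$ and $a=0$. It follows from (16) that
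$$\|Q\|_\infty\lesssim1+\gamma,\quad\text{locally uniformly in }\theta.\tag{17}$$
Second, $N$ has full column rank at the zeros of $D$. If $Nw=0$ at such a zero, then $x=(zI-A_o)^{-1}B_ww$ satisfies $Cx=0$ and $(zI-A)x=B_ww$, so $w=0$.

The left inverse $N^+(z)=(N(1/z)^\top N(z))^{-1}N(1/z)^\top$ is therefore analytic near the zeros of $D$. Let $W$ and $Q_0$ be the real matrix polynomials in $z^{-1}$, of degree less than $q$, which interpolate $N^+$ and $-Z_wN^+$ at these zeros with multiplicity. Both are zero if $q=0$. They are smooth in $\theta$, and neither $(I-WN)/D$ nor $(Q_0N+Z_w)/D$ has a pole on the circle.

For stable causal rational $Q_1,Q_2$, set
$$Q=Q_0+Q_1DW+Q_2(I-NW).\tag{18}$$
Then (16) becomes $\gamma=\|[Q_1\;Q_2]R_\theta+Z_\theta\|_\infty$, where
$$R_\theta=\begin{bmatrix}WN&DWM\\ N(I-WN)/D&(I-NW)M\end{bmatrix},\qquad Z_\theta=\big[\,(Q_0N+Z_w)/D\;\;\;Q_0M+Z_v\,\big].$$
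The matrix $R_\theta$ is causal and stable. Locally in $\theta$, both matrices are analytic on a fixed annulus around the circle. By the maximum principle they are continuous in $\theta$ in the supremum norm.

Conversely, every $Q$ of finite level $\gamma$ has the form (18), with $Q_2=Q-Q_0$ and $Q_1=Q_2N/D$. By (16) and (17), these are stable and have norm $O(1+\gamma)$. Hence
$$\gamma_*(\theta)=\inf_{Q_1,Q_2}\big\|[Q_1\;Q_2]R_\theta+Z_\theta\big\|_\infty\le\|Z_\theta\|_\infty.\tag{19}$$
Locally in $\theta$, the infimum may be restricted to a fixed bounded set. Thus $\gamma_*$ is finite and continuous.

**Part (a).** Given $\theta_1\in\Theta$, choose $Q_1,Q_2$ whose squared level at $\theta_1$ is less than $\gamma_*(\theta_1)^2+\varepsilon$. Keep them fixed and let $\theta$ vary in (18). Interconnecting stable realizations of the factors gives a design. By continuity, its squared level is less than $\gamma_*(\theta)^2+\varepsilon$ on a neighborhood of $\theta_1$. Finitely many such neighborhoods cover $\Theta$. Theorem 3 and Lemma 1(b) give (15).

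**Part (b).** We first show that the optimal level is attained with a number of states bounded independently of $\theta$. The matrices $R_\theta,Z_\theta$ have bounded McMillan degree. Choose a stable scalar all-pass function $\beta$ of bounded degree such that $\beta Z_\theta$ is causal and stable. Multiplying by $\beta$ turns (19) into the $H_\infty$ problem for the stable generalized plant
$$\begin{bmatrix}\beta Z_\theta&\beta I\\ R_\theta&0\end{bmatrix}.$$
For a stabilizable and detectable plant, regular or singular, every strictly achievable $H_\infty$ level is achievable by a controller of order at most that of the plant [18]. By (17) and (18), there is therefore a minimizing sequence of Youla parameters $Q$ with bounded degree and bounded norm.

Write each entry as a ratio of polynomials whose denominator has a unit coefficient vector. The numerators are then bounded, so along a subsequence all coefficients converge. The parameters converge, except at finitely many points, to a rational matrix of bounded degree. The limit is bounded on $|z|\ge1$, hence causal and stable, and by (16) its level is $\gamma_*(\theta)$. After padding, an optimal controller with a fixed number $\bar n$ of states exists for every $\theta\in\Omega$.

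Stability, the stabilizing Riccati solution, and the frequency-domain inequality $\gamma(\theta,K)\le\gamma$ are all expressible by first-order formulas over the reals. By the Tarski–Seidenberg theorem, the pairs $(\theta,K)$ with $K$ optimal among controllers with $\bar n$ states form a semialgebraic set. We use two standard facts [19, Chapters 6 and 7]:

- a semialgebraic family of nonempty sets has a semialgebraic selection;
- a semialgebraic map on an open set is $C^2$ outside a relatively closed semialgebraic set of smaller dimension.

They yield an exactly optimal design on $\Omega\setminus\Omega_0$, where $\Omega_0$ is relatively closed and null.

Put $\Theta_0=\Theta\cap\Omega_0$ and $\Theta_j=\{\theta\in\Theta:\operatorname{dist}(\theta,\Theta_0)\ge1/j\}$ for $j\ge1$. Let $\varrho_j\le1/(2j)$ be a radius valid in Step 2 of the proof of Theorem 3 for the compact set $\Theta_{2j}$.

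For $j=1,2,\dots$, run Lemma 2 with accuracy $\varrho_j$, stopping when the estimate lies in $\Theta_j$. At that point $\theta\in\Theta_{2j}$, and we continue as in Step 3. If $\theta\notin\Theta_0$, this deterministic preamble stops no later than the first $j\ge2/\operatorname{dist}(\theta,\Theta_0)$. Its length and its signals are thus bounded in terms of $\theta$. Steps 3–6 apply unchanged, and Lemma 1(b) gives the claim.

**Part (c).** Use the designs of part (a), and change only the probing in Step 3. Let epoch $k$ consist of $m$ segments of $2^k\ell$ steps. Open segment $i$ with one pulse of size $2^{k/4}$ along the $i$th input axis.

Since $\sum_k2^{k/4}\lambda^{2^k\ell}<\infty$, the response to all earlier pulses is $O(1)$ from $n+q$ steps before a segment onward. The first $\ell$ residuals of segment $i$, divided by $2^{k/4}$, therefore equal the $i$th column of $\Psi(\theta,\hat\theta_k)$ up to $O(2^{-k/4})$. Use these columns in place of the average in (8). By (5),
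$$\delta_{k+1}\le\delta_k/2+O(2^{-k/4}),$$
so $\delta_k\lesssim2^{-k/4}$. Consequently $\sum_{t_0\le t<T}(|\eta_t-\theta|^2+|\omega_t|^2)\lesssim\sqrt T$.

The state is a bounded signal plus a pulse response of energy $O(\sqrt T)$. Hence (14) gives $\|x-x^\circ\|_T^2+\|u-u^\circ\|_T^2\lesssim\sqrt T$. Let $e^\circ$ be the regret signal of $K_\theta$. By (1),
$$\|e\|_T^2\le(1+\varepsilon)\|e^\circ\|_T^2+(1+\varepsilon^{-1})\,O(\sqrt T).$$
Apply Lemma 1(b) and rescale $\varepsilon$, using that $\gamma_*$ is bounded on $\Theta$. ∎

## VII. Appendix

### A. Deferred lemmas

The completion of squares in the first lemma is standard; see, for example, [20]. We include the proof because we need uniform control of the boundary terms.

**Lemma 1.** *(a) For finitely supported $w$, the regret of a square-summable trajectory on the doubly infinite axis is $\|e\|^2$.*

*(b) Let the disturbance be admissible, and compute $e$ from $w$ truncated to $[0,T)$. For every input, $\mathrm{Regret}_T\le\|e\|_T^2+O(1)$. For an LTI controller of level $\gamma$, $\|e\|_T^2\le\gamma^2(E+O(1))$.*

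*(c) If $A$ is stable and $w\equiv\bar w$ with $|\bar w|\le1$, then $\|u-\bar u\|_T^2\lesssim1+\mathrm{Regret}_T$ for every input.*

*Proof.* Let $\Phi_t(x)=x^*Xx+2x^*A_c^*g_t$. The Riccati equation and the recursion $g_t=XB_ww_t+A_c^*g_{t+1}$ give
$$|Lx_t|^2+|u_t|^2+\Phi_{t+1}(x_{t+1})-\Phi_t(x_t)=|e_t|^2+c_t,\tag{20}$$
where $c_t$ does not depend on the trajectory. Since $A_c$ is stable, some square-summable trajectory has $e=0$. Summing (20) over all $t$ proves (a).

For (b), truncation gives $g_T=0$, so
$$\mathrm{Cost}_T+x_T^*Xx_T=\|e\|_T^2+\bar c,\qquad\bar c=\sum_{0\le t<T}c_t.$$
Let $(x^\natural,u^\natural)$ be the trajectory from $x_0=0$ with $e=0$. It is uniformly bounded.

For any other trajectory, the difference $(\tilde x,\tilde u)$ follows the undisturbed dynamics. Let $\mathcal C=\|L\tilde x\|_T^2+\|\tilde u\|_T^2$. Identity (20) with $w=0$ gives $\mathcal C+\tilde x_T^*X\tilde x_T=\|e\|_T^2$. Subtracting,
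$$\mathrm{Cost}_T=\bar c+\mathcal C-2\tilde x_T^*Xx_T^\natural-(x_T^\natural)^*Xx_T^\natural.$$
By detectability, choose $Y_L$ with $A-Y_LL$ stable. The recursion
$$\tilde x_{t+1}=(A-Y_LL)\tilde x_t+Y_LL\tilde x_t+B_u\tilde u_t$$
shows that $|\tilde x_T|^2\lesssim\mathcal C$. Therefore
$$\bar c+\tfrac12\mathcal C-O(1)\le\mathrm{Cost}_T\le\bar c+\|e\|_T^2.$$
The optimal cost thus lies between $\bar c-O(1)$ and $\bar c$, and
$$\tfrac12\|u-u^\natural\|_T^2-O(1)\le\mathrm{Regret}_T\le\|e\|_T^2+O(1).\tag{21}$$
For the last claim of (b), apply (a) to the truncation of $(w,v)$. This leaves the trajectory before time $T$ unchanged, and its complexity on the whole axis is $E+O(1)$.

For (c), apply (20) to steady states with constant $w$ and $g$. The $\Phi$ terms cancel, so the optimal steady state is the one with $e=0$. For the truncated disturbance, $g_t$ is within $O(\lambda^{T-t})$ of its constant value, for some $\lambda<1$. Stability of $A_c$ gives $u_t^\natural=\bar u+O(\lambda^t+\lambda^{T-t})$, and (21) completes the proof. ∎

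**Lemma 2** (following [12]). *Given $\varrho>0$ and a bound on the current state, there is a fixed input sequence of length $2nm+1$ after which the controller can compute $\hat\theta_0\in\Theta$ with $|\hat\theta_0-\theta|\le\varrho$, for every $\theta\in\Theta$ and every admissible disturbance.*

*Proof.* Count time from the start of the procedure and let $a\ge1$. For $i=1,\dots,m$, apply a pulse of size $a^i$ along the $i$th input axis at time $2n(i-1)$. Apply zero input at all other times.

For $1\le j\le2n$, the vector $a^{-i}y_{2n(i-1)+j}$ equals the $i$th column of $CA^{j-1}B_u$ up to $O(1/a)$. This is because the initial state, the disturbances and the earlier pulses contribute $O(a^{i-1})$ to the measurement.

Choose $\hat\theta_0\in\Theta$ so that $h(\hat\theta_0)$ is closest to these estimates. Then $|h(\hat\theta_0)-h(\theta)|=O(1/a)$. Since $h$ is continuous and injective on the compact set $\Theta$, its inverse is uniformly continuous, and a large enough $a$ suffices. ∎

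**Lemma 3.** *If the vectors $\boldsymbol\rho_b$ are uniformly bounded, the amplitudes (7) satisfy (9).*

*Proof.* Let $S=S_{\bar b+1}$. Since $S_b\le b$, we have $a_b^2\le b^{-1/2}$, so the blocks $b\le S$ contribute at most $2\sqrt S$ to $\sum a_b^2$. The function $s/\log(e+b/s)$ increases in $s$. The blocks $S<b\le\bar b$, if there are any, therefore contribute at most
$$\sum_{S<b\le\bar b}\frac{\sqrt S}{b\sqrt{\log(e+b/S)}}\le1+\sqrt S\int_1^{\bar b/S}\frac{(1+e)\,dx}{(e+x)\sqrt{\log(e+x)}}\lesssim\varphi_{\bar b}(S).$$

For the other sum, boundedness gives $|\boldsymbol\rho_b|^2\lesssim S_{b+1}-S_b$. For $s\in[S_b,S_{b+1}]$ we have $s\le2S_b$, and hence
$$\frac1{b\,a_b^2}=\frac{\varphi_b(S_b)}{S_b}\le\frac{2\varphi_{\bar b}(s)}s.$$
Using $\log(e+\bar b/s)\le\log(e+\bar b/S)+\log(S/s)$ for $s\le S$, we conclude that
$$\sum_{b\le\bar b}\frac{|\boldsymbol\rho_b|^2}{b\,a_b^2}\lesssim\int_0^S\sqrt{\frac{\log(e+\bar b/s)}s}\,ds\le2\varphi_{\bar b}(S)+\sqrt S\int_0^1\sqrt{\frac{\log(1/x)}x}\,dx\lesssim\varphi_{\bar b}(S).\qquad∎$$
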